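\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde O}
\newcommand{\vt}{\vartheta}
\newcommand{\ep}{\varepsilon}

\title{Efficient sampling from high-dimensional Gaussian mixture posteriors, and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time algorithm for sampling from the posterior of a mixture of a fixed number of Gaussians in $\R^d$, with known covariance and weights bounded below, given polynomially many observations from the model. The true means need not be separated or even distinct. The algorithm reduces the posterior to a generalized Bingham distribution and applies rejection sampling with a polynomial proposal.

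When the common covariance is unknown, we show that the same task is hard, even for two components, conjugate priors, any large polynomial sample size, and data drawn from a single standard Gaussian. An efficient sampler with total variation error $0.99$ would find near-ground states of the pure spherical $4$-spin glass, which is conjectured to be impossible. If it worked for all true parameters, it would also solve tensor PCA within a constant factor of the information-theoretic threshold.
\end{abstract}

\section{Introduction}

Bayesian inference requires samples from a posterior that is known only up to normalization. General guarantees for this task rely on log-concavity or isoperimetry, which posteriors of latent-variable models usually lack. Ge, Lee, Lu and Risteski~\cite{GLLR} showed that one non-log-concave law, the Bingham distribution $\propto\exp(x^\top Ax)$ on the sphere, can be sampled by replacing its density with a polynomial that can be integrated exactly. They noted that it models a smooth density near a stationary point, and asked whether their technique extends to posteriors of Gaussian mixture models.

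We answer this question in high dimension, for polynomially many observations from the model. The answer depends on whether the covariance is known. If it is, the local model of the posterior is of Bingham type, and the technique succeeds. If it is not, the covariance parameter absorbs the quadratic term. The local model can then be the exponential of a random \emph{quartic} form, and sampling is as hard as optimizing that form.

The model and the posterior given data $X=(x_1,\dots,x_n)$ in $\R^d$ are
\[
P_\vt=\sum_{j=1}^k w_j\,N(\mu_j,\Sigma),\qquad \pi(\vt\mid X)\propto\pi(\vt)\prod_{i=1}^n p_\vt(x_i),
\]
where $p_\vt$ is the density of $P_\vt$. The data are i.i.d.\ from $P_{\vt^*}$. The true parameter $\vt^*$ is not assumed to be drawn from the prior. Our first theorem treats known covariance.

\begin{thm}\label{t:alg}
Fix $k\ge2$ and $w_0\in(0,1/k]$. There is a constant $C$ such that the following holds for all $d>k$, $R\ge2$ and $n\ge3$. Let $\Sigma=I$. Under the prior, let the means be independent $N(0,\tau^2I)$ with $1/d\le\tau^2\le R^2$. Let the weights be independent of the means, and either fixed or uniform in $\{w:\sum_jw_j=1,\ \min_jw_j\ge w_0\}$. Let $\vt^*$ be any parameter in the support of the prior with $\max_j|\mu_j^*|\le R$. If
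\[
n\ge d^5(R\log n)^C,
\]
then with probability at least $1-1/n$ over the data, Algorithm~\ref{a:main} runs in expected time $n^{O(k^2)}$, and its output is within total variation distance $n^{-d}$ of the posterior.
\end{thm}

For the second theorem, take $k=2$ and $w=(\frac12,\frac12)$, and let $\vt=(\mu_1,\mu_2,\Sigma)$ be unknown. Put
\[
\mathcal U=\{\vt:\ |\mu_1|,\ |\mu_2|,\ \|\Sigma-I\|_{\rm op}\le1/2\}.
\]
Call a sequence of prior densities \emph{regular} if $|\log\pi|\le d^A$ and $|\nabla\log\pi|\le d^A$ on $\mathcal U$, for a constant $A$. The usual normal--inverse-Wishart priors are regular.

For a symmetric $4$-tensor $T$, write $T(y)=\ip{T}{y^{\otimes4}}$. Let $W$ be a standard Gaussian vector in the space of such tensors with the Frobenius norm, so that $\E\,W(y)W(y')=\ip{y}{y'}^4$.

\begin{thm}\label{t:hard}
For a regular prior there is a constant $C_0$ with the following property. Let $d^{C_0}\le n\le\poly(d)$ and $\ep>0$. Suppose that a polynomial-time algorithm, with output law $\mathcal A(X)$, satisfies
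\begin{equation}\label{e:sampler}
\E_{X\sim P_{\vt^*}^{n}}\TV\bigl(\mathcal A(X),\pi(\cdot\mid X)\bigr)\le1-\ep\qquad\text{for all large }d.
\end{equation}
\begin{enumerate}
\item[(a)] Suppose~\eqref{e:sampler} holds for $P_{\vt^*}=N(0,I)$. Then for every $\delta>0$ there is a polynomial-time algorithm that, given $W$, finds with probability bounded away from $0$ a unit vector $\sigma$ with
\[
W(\sigma)\ge\max_{|u|=1}W(u)-\delta\sqrt d.
\]
\item[(b)] Suppose~\eqref{e:sampler} holds for all $\vt^*\in\mathcal U$. Then there is a polynomial-time algorithm that, given $W+\Lambda\sqrt d\,u^{\otimes4}$ for an unknown unit vector $u$, finds with probability at least $\ep-o(1)$ a unit vector $\sigma$ with $|\ip{\sigma}{u}|\ge1/2$. Here $\Lambda$ is an absolute constant.
\end{enumerate}
\end{thm}

The reductions are unconditional, and each conclusion contradicts a standard conjecture. In (a), $\max_uW(u)/\sqrt d$ converges to about $1.794$~\cite{ABC}. The best known efficient algorithms reach $\sqrt3\approx1.732$~\cite{Sub21}. This value is conjectured to be optimal, and is provably optimal for Lipschitz algorithms~\cite{HS}. In (b), known efficient algorithms for tensor PCA need a signal of order $d$ rather than $\sqrt d$~\cite{RM}. This gap is supported by low-degree lower bounds~\cite{KWB} and by reductions from variants of planted clique~\cite{BB}.

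\subsection{Related work}

We discuss posterior sampling first, and then the statistical and spin glass ideas that we use.

For worst-case data, Tosh and Dasgupta proved slow mixing of the Gibbs sampler~\cite{TD14} and NP-hardness results for sampling mixture posteriors~\cite{TD19}. On the positive side, Mou et al.~\cite{Mou} sample a tempered version of the posterior for a symmetric two-component mixture. Koehler, Lee and Risteski~\cite{KLR} handle two components in fixed dimension. Kumar et al.~\cite{Kumar} recently gave a polynomial-time sampler for $k=o(d)$ components with i.i.d.\ priors, using estimation as a preconditioner. They allow $k$ to grow, which we do not. Theorem~\ref{t:alg} addresses a different difficulty: it is uniform over the true parameter, including points where the Fisher information is singular.

The slow estimation rates at such points are well known~\cite{HN,DWYZ}. In fixed dimension, Watanabe~\cite{Wat} describes singular posteriors in terms of a limiting Gaussian process. We identify this process in growing dimension and draw computational conclusions from it.

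Davis, D\'iaz and Wang~\cite{DDW} gave evidence of a statistical--computational gap for clustering with unknown covariance. Dudeja and Hsu~\cite{DH} study parallel gaps in tensor PCA and non-Gaussian component analysis. These works concern finding a planted signal, as does Theorem~\ref{t:hard}(b). In Theorem~\ref{t:hard}(a) the data contain no signal, and we know of no earlier hardness result of this kind for mixture posteriors.

Several tools are borrowed. The polynomial proposal is from~\cite{GLLR}, and the computation of joint moments of a few quadratic forms goes back to Barvinok~\cite{Bar}. Lemma~\ref{l:local} is the usual testing argument for posterior contraction~\cite{GGV}. Lemma~\ref{l:cover} uses an identity of Ghirlanda--Guerra type~\cite{GG}. Lemma~\ref{l:center} adapts Subag's uniform concentration of replicated free energies~\cite{Sub24}.

\subsection{Application to overfitted mixtures}

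It is common to fit more components than the data require. The simplest case is to fit two equally weighted components to $N(0,I)$, and it explains both theorems informally. Let $\theta=(\mu_1-\mu_2)/2$.

If $\Sigma$ is known, splitting the component adds $\theta\theta^\top$ to the covariance of the mixture. With $y=(n/2d)^{1/4}\theta$, the posterior is close to
\[
\exp\bigl(\sqrt d\;y^\top My-d|y|^4/2\bigr),
\]
where $M$ is the normalized fluctuation of the sample covariance. On each sphere this is a Bingham distribution.

If $\Sigma$ is unknown, it can shrink by $\theta\theta^\top$ to compensate, and the split first appears in the fourth cumulant. With $y=(n/6d)^{1/8}\theta$, the posterior is close to
\begin{equation}\label{e:nu}
\nu_T(dy)\propto\exp\bigl(\sqrt d\;T(y)-d|y|^8/2\bigr)\,dy,
\end{equation}
where $T$ is a normalized fluctuation of the fourth moments. More data shrink the scale of $\theta$ but leave the shape~\eqref{e:nu} unchanged.

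Two-component Gaussian mixtures can be learned in polynomial time with no separation assumption~\cite{KMV}. Under either conjecture above, posterior sampling for this model is therefore strictly harder than learning.

\section{Algorithm based on polynomial approximation}

We first fix conventions. As in~\cite{GLLR}, we count operations on real numbers, and treat inversion of an explicit univariate distribution function as exact. In this section, constants may depend on $k$ and $w_0$, and $\tO$ hides factors $(R\log n)^{O(1)}$.

Let $V$ be the span of the top $k$ eigenvectors of $\sum_ix_ix_i^\top$. Write $\mu_j=a_j+b_j$ with $a_j\in V$ and $b_j\perp V$. For a large constant $C_1$, set $\rho=(d/n)^{1/4}(R\log n)^{C_1}$. Let $\Omega$ be the set of parameters such that $w$ is in the support of the prior, the coordinates of $a$ in an orthonormal basis of $V$ lie in $[-C_1R,C_1R]$, and $|b|^2=\sum_j|b_j|^2\le\rho^2$. Up to a constant, the log-posterior is
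\[
f(w,a,b)=\sum_{i=1}^n\ell(x_i;w,a+b)-\frac{|a|^2+|b|^2}{2\tau^2},\qquad
\ell(x;w,\mu)=\log\sum_{j}w_je^{\ip{\mu_j}{x}-|\mu_j|^2/2}.
\]

\begin{algorithm}[h]
\caption{Posterior sampling with known covariance}\label{a:main}
\begin{algorithmic}[1]
\State Compute $V$. Split the range of $(w,a)$ in $\Omega$ into $n^{O(k^2)}$ polytopes $c$ of diameter at most $n^{-2}$.
\For{each cell $c$}
\State Pick a point $(w_c,a_c)\in c$ and form the polynomial $g_c(b)$ of~\eqref{e:g} at that point.
\State Set $q_c(b)=\bigl(1+(g_c(b)+n^2)/r\bigr)^r$, where $r=4n^4$.
\State Compute $Z_c=\operatorname{vol}(c)\int_{|b|\le\rho}q_c(b)\,db$. \Comment{Lemma~\ref{l:moments}}
\EndFor
\Repeat
\State Draw $c$ with probability $\propto Z_c$, and draw $(w,a)$ uniformly from $c$.
\State Draw $b$ with density $\propto q_c$ on $\{|b|\le\rho\}$. \Comment{Lemma~\ref{l:moments}}
\State Accept with probability $\min\{1,e^{f(w,a,b)+n^2-3}/q_c(b)\}$.
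\Until{a sample is accepted}
\State \Return $(w,a+b)$.
\end{algorithmic}
\end{algorithm}

The analysis has three steps.
\begin{enumerate}
\item Almost all of the posterior mass lies in $\Omega$.
\item For fixed $(w,a)$, the function $f$ is within $1$ of a polynomial in $O(k^2)$ quadratic functions of $b$.
\item Polynomials in a fixed number of quadratic functions can be integrated and sampled exactly.
\end{enumerate}

\paragraph{Localization}
Let $\dist(P,Q)=\sup_H|P(H)-Q(H)|$, where $H$ ranges over half-spaces. The next lemma holds for any model with positive densities, and we use it again in Section~\ref{s:hard}.

\begin{lem}\label{l:local}
Suppose $\pi\{\vt:\TV(P_\vt,P_{\vt^*})\le n^{-3}\}\ge e^{-D}$ with $D\ge d\log n$. Let $\alpha=C_2\sqrt{D/n}$, for a large absolute constant $C_2$. With probability $1-O(n^{-2})$, the set $\mathcal F=\{\vt:\dist(P_\vt,P_{\vt^*})>\alpha\}$ has posterior mass at most $e^{-D}$.
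\end{lem}

\begin{proof}
Let $L(\vt)=\prod_ip_\vt(x_i)/p_{\vt^*}(x_i)$. Let $\bar L$ be its average under the prior conditioned on the set in the hypothesis. Then $\E|\bar L-1|\le2n^{-2}$, so $\int L\,d\pi\ge e^{-D}/2$ with probability $1-O(n^{-2})$.

Let $\mathcal E$ be the event that the empirical measure is within $\alpha/2$ of $P_{\vt^*}$ in $\dist$. By the Vapnik--Chervonenkis inequality, it fails with probability at most $8(n+1)^{d+1}e^{-n\alpha^2/128}\le n^{-2}$. For each $\vt\in\mathcal F$, apply Hoeffding's inequality to one half-space witnessing $\vt\in\mathcal F$. This gives
\[
\E\Bigl[\mathbf 1_{\mathcal E}\int_{\mathcal F}L\,d\pi\Bigr]=\int_{\mathcal F}P_\vt^n(\mathcal E)\,d\pi\le2e^{-n\alpha^2/2}.
\]
Apply Markov's inequality and divide by $\int L\,d\pi$.
\end{proof}

Closeness on half-spaces controls moments. Suppose $\dist(P,Q)\le\alpha$ with $\alpha\ge1/n$, and that $\Pr(|\ip ux|>t)\le2e^{-t^2/M^2}$ for all $t$ under both laws. Integrating tail probabilities gives
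\begin{equation}\label{e:mom}
\bigl|\E_P\ip ux^j-\E_Q\ip ux^j\bigr|=O\bigl(\alpha(M^2\log n)^{j/2}\bigr),\qquad j\le4.
\end{equation}

\begin{lem}\label{l:omega}
With probability $1-O(n^{-2})$, we have $\pi(\Omega\mid X)\ge1-n^{-d}$, and each $\mu_j^*$ is within distance $\rho$ of $V$.
\end{lem}

\begin{proof}
The parameters within $n^{-4}$ of $\vt^*$ have prior mass $e^{-\tO(d)}$. So Lemma~\ref{l:local} applies with $\alpha=\tO(\sqrt{d/n})\le w_0/4$. Take any $\vt\notin\mathcal F$ in the support of the prior; this includes $\vt^*$. The half-space $\{x:\ip{\mu_j}{x}\ge|\mu_j|^2\}$ has $P_\vt$-mass at least $w_0/2$, and hence $P_{\vt^*}$-mass at least $w_0/4$. Thus $|\mu_j|\le R+O(1)$.

Let $M_\vt=\sum_jw_j\mu_j\mu_j^\top$ and $\widehat M=\frac1n\sum_ix_ix_i^\top-I$. Both are within $\tO(\sqrt{d/n})$ of $M_{\vt^*}$ in operator norm. For $M_\vt$ this is~\eqref{e:mom}. For $\widehat M$ it is the standard bound for sub-Gaussian second moments, which holds with probability $1-n^{-2}$.

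Since $M_{\vt^*}$ has rank at most $k$, the $(k+1)$st eigenvalue of $\widehat M$ is at most $\tO(\sqrt{d/n})$. So for every unit $u\perp V$,
\[
w_0\ip{u}{\mu_j}^2\le u^\top M_\vt u\le\tO(\sqrt{d/n}).
\]
Hence $\vt\in\Omega$ if $C_1$ is large enough.
\end{proof}

\paragraph{Proposal distribution}
Suppose $\ip{a_j}{b_l}=0$ for all $j,l$. Then
\[
\ell(x;w,a+sb)=\log\sum_j\exp\bigl(\beta_j+s\ip{b_j}{x}-s^2|b_j|^2/2\bigr),\qquad\beta_j=\log w_j+\ip{a_j}{x}-|a_j|^2/2.
\]
Let $t_p$ be the coefficient of $s^p$ in the Taylor series at $s=0$. For $p\ge1$ it is a polynomial in the $\ip{b_j}{x}$ and $|b_j|^2$, homogeneous of degree $p$ in $b$. Its coefficients are constant multiples of derivatives of log-sum-exp at $\beta$, so they are $O(1)$.

We modify $t_3$ and $t_4$ while keeping these coefficients. To obtain $\tilde t_3$, make the replacement
\[
\ip{b_h}{x}\ip{b_j}{x}\ip{b_l}{x}\ \longmapsto\ \ip{b_h}{b_j}\ip{b_l}{x}+\ip{b_h}{b_l}\ip{b_j}{x}+\ip{b_j}{b_l}\ip{b_h}{x}.
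\]
To obtain $\tilde t_4$, replace the product of the factors $\ip{b_j}{x}$ in each monomial by its expectation under $x\sim N(0,I)$. Set $\tilde\ell=t_0+t_1+t_2+\tilde t_3+\tilde t_4$. For fixed $(w,a)$, using $\tilde\ell$ in place of $\ell$ turns $f$ into
\begin{equation}\label{e:g}
g(b)=Q(b)+\sum_{j,l}\ip{b_j}{b_l}L_{jl}(b)+\sum_{j,l,j',l'}c_{jlj'l'}\ip{b_j}{b_l}\ip{b_{j'}}{b_{l'}}.
\end{equation}
Here $Q$ has degree at most $2$, the $L_{jl}$ are linear, and all coefficients are explicit sums over the data.

\begin{lem}\label{l:approx}
With probability $1-O(n^{-2})$, we have $|f-g|\le1$ everywhere on $\Omega$.
\end{lem}

\begin{proof}
Let $\Theta$ be the set of $(w,a,b)$, with $w$ in the support of the prior and $a_j,b_j\in\R^d$, such that for all $j,l$,
\[
|a_j|\le kC_1R,\qquad|b|\le\rho,\qquad\ip{a_j}{b_l}=0,\qquad|\ip{b_j}{\mu_l^*}|\le\rho^2.
\]
This set does not depend on the data, and it contains $\Omega$ on the event of Lemma~\ref{l:omega}.

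Fix a point of $\Theta$, and put $\Delta=\ell-\tilde\ell$ and $Y=1+\sum_j|\ip{b_j}{x}|/\rho$. Each fixed moment of $Y$ is $O(1)$. The Taylor remainder after $t_4$ is $O((\rho Y)^5)$, so
\[
|\Delta|=O\bigl((\rho Y)^3+(\rho Y)^5\bigr),\qquad\E\Delta^2=O(\rho^6).
\]

To bound the mean, condition on the component from which $x$ is drawn. The variables $\ip{b_j}{x}$ are then jointly Gaussian, with covariances $\ip{b_j}{b_l}$ and means of size at most $\rho^2$. They are independent of $\beta$, because $a_j\perp b_l$. Apply Wick's formula. Each term in the mean of $t_3-\tilde t_3$ contains three of the means. Each term in the mean of $t_4-\tilde t_4$ contains two of the means and a further factor $O(\rho^2)$. Both expectations are therefore $O(\rho^6)$. Adding the remainder gives $|\E\Delta|=O(\rho^5)$.

Let $B=R+\sqrt d+\sqrt{8\log n}$, so that $\Pr(|x|>B)\le n^{-4}$ and $\rho B\le1$. Truncating $\Delta$ to $\{|x|\le B\}$ changes its mean by $O(\rho^3n^{-2})$. The truncated function is bounded by $O((\rho B)^3)$ and is $\poly(n)$-Lipschitz in the parameter. Apply Bernstein's inequality on a net of $\Theta$ with mesh $1/\poly(n)$ and size $e^{\tO(d)}$. With probability $1-O(n^{-2})$,
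\[
\sup_\Theta\Bigl|\sum_i\Delta(x_i)\Bigr|\le\tO\bigl(n\rho^5+\sqrt{nd}\,\rho^3+d^{5/2}\rho^3\bigr)=\tO\bigl((d^5/n)^{1/4}\bigr).
\]
This is at most $1$ when the constant $C$ of Theorem~\ref{t:alg} is large.
\end{proof}

\paragraph{Sampling from the proposal}
The following lemma is proved in Appendix~\ref{s:moments}.

\begin{lem}\label{l:moments}
Let $Q_1,\dots,Q_m$ be polynomials of degree at most $2$ on $\R^N$. Let $F$ be a polynomial of degree at most $r$, $r\ge2$, such that $q=F(Q_1,\dots,Q_m)$ is positive on $\{|z|\le\rho\}$. In time $N^{O(1)}r^{O(m)}$, one can integrate $q$ over this ball and sample from the density on the ball proportional to $q$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{t:alg}]
Work on the event that Lemmas~\ref{l:omega} and~\ref{l:approx} hold and all $|x_i|\le B$. It has probability at least $1-1/n$. On $\Omega$, both $|f|$ and the Lipschitz constant of $f$ in $(w,a)$ are $\tO(n\sqrt d)\le n^2-2$. So for $(w,a)\in c$ and $|b|\le\rho$,
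\[
|f(w,a,b)-g_c(b)|\le2,\qquad0\le g_c(b)+n^2\le2n^2.
\]
For $t\ge0$ we have $t-t^2/(2r)\le r\log(1+t/r)\le t$. With $r=4n^4$ this gives $e^{-1/2}\le q_c/e^{g_c+n^2}\le1$. Therefore
\[
e^{-5}\le e^{f+n^2-3}/q_c\le1.
\]
The loop ends after at most $e^5$ rounds in expectation. Its output has exactly the law of the posterior conditioned on $\Omega$, which is within $n^{-d}$ of the posterior.

By~\eqref{e:g}, each $q_c$ is a polynomial of degree at most $2r$ in $O(k^2)$ functions of degree at most $2$. Lemma~\ref{l:moments} now gives the running time.
\end{proof}

\section{Hardness for unknown covariance}\label{s:hard}

In this section $d\to\infty$, and $O^*$ hides factors $(d\log n)^{O(1)}$ whose exponents do not depend on $C_0$. We choose $C_0$ last, so that every term $O^*(n^{-1/8})$ below is $o(1)$. The proof of Theorem~\ref{t:hard} has three steps.
\begin{enumerate}
\item The likelihood of $\mu_1-\mu_2$ depends on the data essentially through one $4$-tensor $S(X)$.
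\item Given a Gaussian tensor $T$, we can generate correctly distributed data with $S(X)\approx T$.
\item Samples from $\nu_W$ form clusters, and the center of a cluster is a near-maximizer of $W$.
\end{enumerate}

\paragraph{Change of coordinates}
We use the coordinates
\[
\bar\mu=\frac{\mu_1+\mu_2}2,\qquad\theta=\frac{\mu_1-\mu_2}2,\qquad G=\Sigma+\theta\theta^\top-I,
\]
which have constant Jacobian, and put $y=(n/6d)^{1/8}\theta$. For a unit vector $u$, the projection $\ip ux$ has mean $\ip{u}{\bar\mu}$, variance $1+u^\top Gu$, and fourth cumulant $-2\ip u\theta^4$. Let
\[
\mathcal B_\eta=\{|\bar\mu|\le\eta,\ \|G\|_{\rm op}\le\eta,\ |\theta|^4\le\eta\}.
\]

Let $\varphi$ be the standard Gaussian density. Define the symmetric Hermite tensors by $e^{\ip\xi x-|\xi|^2/2}=\sum_j\ip{H_j(x)}{\xi^{\otimes j}}/j!$, and set
\[
S(X)=-\frac1{\sqrt{24n}}\sum_{i=1}^nH_4(x_i).
\]
For standard Gaussian data, $S(X)$ has mean zero and identity covariance. Call $X$ \emph{typical} if $\max_i|x_i|=O^*(1)$, and $n^{-1/2}\sum_i\psi(x_i)=O^*(1)$ for every element $\psi$ of degree $1,\dots,8$ of the orthonormal Hermite basis.

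\begin{lem}\label{l:expand}
Let $\eta=O^*(n^{-1/2})$ and let $X$ be typical. Uniformly on $\mathcal B_\eta$,
\[
\sum_i\log\frac{p_\vt(x_i)}{\varphi(x_i)}=\Xi_X(\bar\mu,G)+\sqrt d\,\ip{S(X)}{y^{\otimes4}}-\frac d2|y|^8+o(1),
\]
where $\Xi_X$ does not depend on $\theta$, and $\Xi_X(0,0)=0$.
\end{lem}

\begin{proof}
Let $s=\eta^{1/4}=O^*(n^{-1/8})$. The parameter is the point $t=s$ on a curve $(\bar\mu,G,\theta)=(t^4\mu',t^4G',t\theta')$ with $|\mu'|,\|G'\|_{\rm op},|\theta'|\le1$. Let $L_t=p_\vt/\varphi$ along this curve. Explicitly,
\[
\log L_t=\tfrac12\Bigl(|x|^2-\log\det\Sigma-(x-\bar\mu)^\top\Sigma^{-1}(x-\bar\mu)-\theta^\top\Sigma^{-1}\theta\Bigr)+\log\cosh\bigl(\theta^\top\Sigma^{-1}(x-\bar\mu)\bigr).
\]
For $|t|\le1/2$, the first nine derivatives in $t$ are $O((d+|x|)^9)$. The Taylor coefficients $g_1,\dots,g_8$ at $t=0$ are polynomials in $x$ of degree at most $8$, with $L^2(\varphi)$ norms $d^{O(1)}$. Expanding them in the Hermite basis and using typicality,
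\begin{equation}\label{e:fluct}
\sum_i\bigl(g_j(x_i)-\E_\varphi g_j\bigr)=O^*(\sqrt n).
\end{equation}

Let $f_j$ be the Taylor coefficients of $L_t$ itself. We identify them from
\begin{align*}
\E_\varphi\bigl[L_t(x)e^{\ip\xi x-|\xi|^2/2}\bigr]
&=\exp\Bigl(t^4\ip{\mu'}\xi+\tfrac12t^4\xi^\top G'\xi-\tfrac12t^2\ip{\theta'}\xi^2\Bigr)\cosh\bigl(t\ip{\theta'}\xi\bigr)\\
&=1+t^4\Bigl(\ip{\mu'}\xi+\tfrac12\xi^\top G'\xi-\tfrac1{12}\ip{\theta'}\xi^4\Bigr)+O(t^6).
\end{align*}
Thus $f_1=f_2=f_3=0$, every $f_j$ with $j\ge1$ has mean zero, and
\[
f_4=\ip{\mu'}{H_1}+\tfrac12\ip{G'}{H_2}-\tfrac1{12}\ip{\theta'^{\otimes4}}{H_4},\qquad
\E_\varphi f_4^2=|\mu'|^2+\tfrac12\|G'\|_F^2+\tfrac16|\theta'|^8.
\]
Taking logarithms gives $g_j=f_j$ for $1\le j\le7$, and $g_8=f_8-f_4^2/2$. By~\eqref{e:fluct},
\[
\sum_i\log L_s(x_i)=s^4\sum_if_4(x_i)-\frac{ns^8}2\E_\varphi f_4^2+O^*(\sqrt n\,s^5+ns^9).
\]
The error is $O^*(n^{-1/8})$. The terms involving $\theta$ are $\sqrt{n/6}\,\ip{S(X)}{\theta^{\otimes4}}-n|\theta|^8/12$, which is the claimed expression in $y$.
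\end{proof}

\paragraph{Embedding a tensor in the data}
The sampler is only guaranteed to work on correctly distributed data. So we must prescribe $S(X)$ without disturbing the law of $X$. We use a flow that preserves Gaussian measure and rotates $T$ into $S(X)$.

\begin{lem}\label{l:embed}
Let $T=W+\sqrt d\,y_*^{\otimes4}$, with $y_*$ fixed and $|y_*|=O(1)$. Let $\vt^*$ be the parameter with $\bar\mu=0$, $G=0$ and $y=y_*$. Given only $T$, one can generate $X$ in time $\poly(n)$ so that:
\begin{enumerate}
\item[(i)] with probability $1-o(1)$, $X$ is typical and $\|S(X)-T\|=O^*(n^{-1/2})$;
\item[(ii)] the law of $X$ is within $o(1)$ of $P_{\vt^*}^n$ in total variation.
\end{enumerate}
\end{lem}

\begin{proof}
Consider pairs $z=(X,U)$ of a data set and a symmetric $4$-tensor, and let $\gamma$ be the standard Gaussian density on such pairs. Define the vector field
\[
F(X,U)=\Bigl(\tfrac14\nabla_X\ip{U}{S(X)},\ -S(X)\Bigr).
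\]
The coordinates of $S$ are Hermite polynomials of degree $4$, so $(\Delta-X\cdot\nabla)S=-4S$. Hence
\begin{equation}\label{e:div}
\operatorname{div}F-\ip zF=-\ip US+\ip US=0.
\end{equation}
Start from $(X_0,T)$, where $X_0$ is standard Gaussian and independent of $T$. Take $N$ steps $z\mapsto z+hF(z)$ with $Nh=\pi/2$, and return the final $X$. On the ball $\{|z|\le n\}$, the maps $F$ and $S$ and their first two derivatives are bounded by $n^{O(1)}$. We take $N$ to be a large enough power of $n$ that all terms $h^2n^{O(1)}$ below are at most $h/n$.

(i) Let $\Gamma(X)=\frac14(\nabla S)(\nabla S)^\top$. This is an average over $i$ of a matrix polynomial in $x_i$, whose Gaussian mean is $I$ by integration by parts. By Chebyshev's inequality and Gaussian tail bounds, the starting point lies with probability $1-o(1)$ in a set $\mathcal G$ on which
\[
X_0\text{ is typical},\qquad\|\Gamma(X_0)-I\|=O^*(n^{-1/2}),\qquad\|T\|=O^*(1).
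\]
Choose $B=O^*(1)$, $B\ge1$, bounding $\max_i|x_i|$, $\|S(X_0)\|$ and $\|T\|$ on $\mathcal G$.

As long as $\max_i|x_i|\le2B$ and $\|U\|\le2B$, we have $|z|\le n$, and each step moves each $x_i$ by $O^*(hn^{-1/2})$. The total displacement of each $x_i$ is then $O^*(n^{-1/2})$. So $X$ remains typical, and $\|\Gamma(X)-I\|$ remains $O^*(n^{-1/2})$. One step changes $(S(X),U)$ by
\[
h\bigl(\Gamma(X)U,-S(X)\bigr)+O(h/n)=h\bigl(U,-S(X)\bigr)+O^*(hn^{-1/2}).
\]
Thus $(S(X),U)$ stays within $O^*(n^{-1/2})$ of the rotation
\[
\bigl(S(X_0)\cos t+T\sin t,\ T\cos t-S(X_0)\sin t\bigr),
\]
whose norm is at most $\sqrt2B$. By induction the two bounds are never violated. At $t=\pi/2$ we obtain (i).

(ii) Each step is injective on $\{|z|\le n\}$, since $hF$ is a contraction there. By~\eqref{e:div},
\[
\log\frac{\gamma(z+hF(z))\det(I+h\nabla F(z))}{\gamma(z)}=O(h/n).
\]
So the composition $\Psi$ of all steps is injective on $\mathcal G$, and preserves Gaussian measure there up to a factor $1+o(1)$.

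The starting point has density $\gamma(z)\exp(\sqrt d\,T(y_*)-d|y_*|^8/2)$. Restrict this law to $\mathcal G$ and push it forward by $\Psi$. By (i) and Lemma~\ref{l:expand}, the resulting density at $(X,U)\in\Psi(\mathcal G)$ is
\[
(1+o(1))\,\gamma(X,U)\,e^{\sqrt d\ip{S(X)}{y_*^{\otimes4}}-d|y_*|^8/2}=(1+o(1))\,\gamma(X,U)\prod_i\frac{p_{\vt^*}(x_i)}{\varphi(x_i)}.
\]
This measure has mass $1-o(1)$. It is dominated by $1+o(1)$ times the product of $P_{\vt^*}^n$ and a Gaussian law for $U$. This proves (ii).
\end{proof}

We need a tail bound for the measure $\nu_T$ of~\eqref{e:nu}, with $T$ as in the lemma. Let $M=1+\max_{|u|=1}|T(u)|/\sqrt d$. By a net argument and Gaussian concentration, $\Pr(M>M_0+t)\le e^{-dt^2/2}$ for a constant $M_0$. The normalizing constant of $\nu_T$ is at least $e^{-dM}$ times the volume of the unit ball. Integrating in polar coordinates gives
\[
\nu_T(|y|\le t)\le t^de^{2dM}\quad(t\le1),\qquad\nu_T(|y|\ge t)\le e^{-dt^8/16}\quad(t^4\ge C_3M),
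\]
for an absolute constant $C_3$. Hence there are constants $0<\kappa<K$ such that
\begin{equation}\label{e:tail}
\E\int_{|y|\notin[\kappa,K]}(1+|y|^8)\,\nu_T(dy)=o(1).
\end{equation}

\begin{cor}\label{c:post}
In Lemma~\ref{l:embed}, the posterior law of $y$ given $X$ is within $o(1)$ of $\nu_T$ in expected total variation.
\end{cor}

\begin{proof}
By regularity, Lemma~\ref{l:local} applies with $D=d^A+O(d^2\log n)$, so $\alpha=O^*(n^{-1/2})$. By (ii), its conclusion holds for our $X$ with probability $1-o(1)$.

Let $\dist(P_\vt,P_{\vt^*})\le\alpha$ and let $u$ be a unit vector. For each $j$, $P_\vt$ gives mass at least $0.07$ to a half-space at distance $|\ip u{\mu_j}|+(u^\top\Sigma u)^{1/2}$ from the origin. This distance is therefore $O(1)$, and~\eqref{e:mom} applies with a constant scale. Comparing cumulants of orders $1$, $2$ and $4$ shows that $\vt\in\mathcal B_\eta$, for some $\eta=O^*(n^{-1/2})$. Enlarge $\eta$ so that $|y|\le K$ implies $|\theta|^4\le\eta$.

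On the product set $\mathcal B_\eta$, the prior is constant up to a factor $1+o(1)$. By (i), replacing $S(X)$ with $T$ in Lemma~\ref{l:expand} costs $O^*(n^{-1/2})$. So, up to a factor $1+o(1)$, the posterior conditioned on $\mathcal B_\eta$ is a product measure whose $y$-marginal is $\nu_T$ conditioned on $|\theta|^4\le\eta$. By~\eqref{e:tail}, this last conditioning changes $\nu_T$ by $o(1)$.
\end{proof}

\paragraph{From samples to ground states}
Now take $T=W$. Given $W$, let $y_1,y_2,\dots$ be independent samples from $\nu_W$. Probabilities and expectations are over both $W$ and the samples. We first show that a bounded number of cones cover almost all of $\nu_W$.

\begin{lem}\label{l:cover}
Let $c>0$ be defined by $c^4K^8=1/8$. Let $p_j$ be the probability that $|\ip{y_1}{y_l}|<c|y_1||y_l|$ for all $2\le l\le j$. Then $\lim_{j\to\infty}\limsup_{d\to\infty}p_j=0$.
\end{lem}

\begin{proof}
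Let $\chi_j$ be the indicator of this event. It does not depend on $|y_1|$, so integration by parts in the radius of $y_1$ gives
\[
\E\,\chi_j\bigl(d+4\sqrt d\,W(y_1)-4d|y_1|^8\bigr)=0.
\]
Gaussian integration by parts in $W$ gives
\[
\E\,\chi_j\sqrt d\,W(y_1)=d\,\E\,\chi_j\Bigl(\sum_{l=1}^j\ip{y_1}{y_l}^4-j\ip{y_1}{y_{j+1}}^4\Bigr).
\]
Put $s_j=\E\,\chi_j\ip{y_1}{y_2}^4$ for $j\ge2$. Combining the two identities and using exchangeability,
\[
\tfrac14p_j+(j-1)s_j=j\,s_{j+1}+j\,\E\,(\chi_j-\chi_{j+1})\ip{y_1}{y_{j+1}}^4.
\]
By~\eqref{e:tail}, the last expectation is at most $K^8(p_j-p_{j+1})+o(1)$. Also $s_{j+1}\le s_j\le c^4K^8p_j+o(1)$. Therefore
\[
p_{j+1}\le\Bigl(1-\frac1{8jK^8}\Bigr)p_j+o(1).
\]
The lemma follows because $\sum_j1/j$ diverges.
\end{proof}

Call $(y_1,\dots,y_J)$ a \emph{cluster} if all $|y_i|\le K$, the products $\ip{y_i}{y_l}$ for $i\ne l$ lie in one interval of length $1/J$, and the average $\bar y$ has norm at least $r_0=c\kappa$.

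\begin{lem}\label{l:center}
For every $\delta>0$ there is a constant $J$ such that the following event has probability $o(1)$: $(y_1,\dots,y_J)$ is a cluster, and $W(\bar y/|\bar y|)<\max_{|u|=1}W(u)-\delta\sqrt d$.
\end{lem}

\begin{proof}
Implicit constants here do not depend on $J$. Consider the points $\zeta=r\sigma$, where $\sigma$ ranges over a $1/J$-net of the unit sphere and $r$ over a $1/J$-net of $[r_0,K]$. There are $O(J(3J)^d)$ of them. Let $\mathcal C(\zeta)$ be the set of $J$-tuples with
\[
|y_i|\le K,\qquad|\ip{y_i}\zeta-r^2|\le C_4/J,\qquad|\ip{y_i}{y_l}-r^2|\le C_4/J\quad(i\ne l).
\]
In a cluster, $\ip{y_i}{y_l}$, $\ip{y_i}{\bar y}$ and $|\bar y|^2$ agree up to $O(1/J)$. So for a suitable constant $C_4$, each cluster lies in $\mathcal C(r\sigma)$, where $r$ and $\sigma$ are the net points nearest to $|\bar y|$ and $\bar y/|\bar y|$.

Discard the radii for which $\mathcal C(\zeta)$ has volume zero, and define
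\[
\Phi(\zeta)=\frac1{Jd}\log\int_{\mathcal C(\zeta)}\exp\sum_{i=1}^J\Bigl(\sqrt d\,\bigl(W(y_i)-W(\zeta)\bigr)-\frac d2|y_i|^8\Bigr)\,dy_1\cdots dy_J.
\]
By rotation invariance, $\E\Phi(\zeta)$ depends only on $r$. On $\mathcal C(\zeta)$,
\[
\Bigl\|\frac1J\sum_iy_i^{\otimes4}-\zeta^{\otimes4}\Bigr\|^2=\frac1{J^2}\sum_{i,l}\ip{y_i}{y_l}^4-\frac2J\sum_i\ip{y_i}\zeta^4+r^8=O(1/J).
\]
Hence $\Phi(\zeta)$ is an $O((Jd)^{-1/2})$-Lipschitz function of $W$. By Gaussian concentration and a union bound, with probability $1-o(1)$,
\[
|\Phi(\zeta)-\E\Phi(\zeta)|\le t=O\bigl(\sqrt{\log J/J}\bigr)\qquad\text{for all }\zeta.
\]
With probability $1-o(1)$, $W$ is also $O(\sqrt d)$-Lipschitz on the unit sphere. Assume both events.

Let $\sigma_*$ maximize $W$ over the net. Since $\nu_W^J(\mathcal C(r\sigma_*))\le1$,
\[
\nu_W^J(\mathcal C(r\sigma))\le\frac{\nu_W^J(\mathcal C(r\sigma))}{\nu_W^J(\mathcal C(r\sigma_*))}\le\exp\Bigl(Jd\Bigl[r^4\,\frac{W(\sigma)-W(\sigma_*)}{\sqrt d}+2t\Bigr]\Bigr).
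\]
For a cluster as in the statement, $W(\sigma)-W(\sigma_*)\le-(\delta-O(1/J))\sqrt d$. For large $J$ the right side is then at most $e^{-Jdr_0^4\delta/2}$. Summing over all $\zeta$ gives $o(1)$ once $Jr_0^4\delta/2>\log(3J)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:hard}]
Given the tensor $T$, generate $X$ by Lemma~\ref{l:embed}. Run the sampler on $X$ and record the coordinate $y$ of its output. Let $\omega$ be the minimum of $\nu_T$ and the conditional law of this $y$, restricted to $\{\kappa\le|y|\le K\}$. By~\eqref{e:sampler}, Lemma~\ref{l:embed}(ii), Corollary~\ref{c:post} and~\eqref{e:tail},
\begin{equation}\label{e:overlap}
\E\,\omega(\R^d)\ge\ep-o(1).
\end{equation}

(a) Here $y_*=0$, so $T=W$ and $P_{\vt^*}=N(0,I)$. Take $J$ from Lemma~\ref{l:center}. By Ramsey's theorem there is a constant $L$ such that any $L$ vectors of norm at most $K$ include $J$ whose pairwise inner products lie in an interval of length $1/J$. The algorithm runs the sampler $L$ times independently on the same $X$. Among the normalized averages of $J$ of the outputs, it returns the one with the largest value of $W$.

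By a \emph{cone} we mean a set $\{y:\ip yu\ge c|y|\}$ with $|u|=1$. By Lemma~\ref{l:cover}, there is a constant $j$ with $p_j\le\ep/4$ for large $d$. The $2(j-1)$ cones around $\pm y_2,\dots,\pm y_j$ miss an expected $\nu_W$-mass of $p_j$. Since $\omega\le\nu_W$, \eqref{e:overlap} shows that they cover an expected $\omega$-mass of at least $\ep/2$. So the heaviest of them, $\mathcal K$, satisfies $\E\,\omega(\mathcal K)\ge\ep/(4j)$.

Given $(W,X)$, the law of the $L$ outputs dominates $\omega^L$. Any $L$ points of $\mathcal K$ with norms in $[\kappa,K]$ include a cluster, since every average of them has inner product at least $c\kappa$ with the axis of the cone. The algorithm succeeds unless this cluster is of the kind described in Lemma~\ref{l:center}. Because $\omega^L\le\nu_W^L$, the $L$-tuples containing such a cluster have expected $\omega^L$-mass $o(1)$. By Jensen's inequality, the success probability is at least
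\[
\E\,\omega(\mathcal K)^L-o(1)\ge\Bigl(\frac\ep{4j}\Bigr)^L-o(1).
\]

(b) Here $y_*=\Lambda^{1/4}u$, and the algorithm returns $y/|y|$. By~\eqref{e:overlap}, it suffices to show that $\nu_T$ gives mass $o(1)$ to $\{|\ip yu|<|y|/2\}$ with high probability.

With probability $1-o(1)$, $|W(y)|\le M_1\sqrt d\,|y|^4$ for all $y$, where $M_1$ is an absolute constant. On the set in question,
\[
T(y)/\sqrt d-|y|^8/2\le(M_1+\Lambda/16)|y|^4-|y|^8/2\le(M_1+\Lambda/16)^2-|y|^8/4.
\]
On the ball of radius $|y_*|/100$ around $y_*$, the left side is at least $0.4\Lambda^2-2M_1\Lambda$. Comparing the two integrals, for $\Lambda\ge1$ the set has mass at most
\[
\exp\Bigl(d\bigl[(M_1+\Lambda/16)^2-0.4\Lambda^2+2M_1\Lambda+O(1)\bigr]\Bigr),
\]
where the $O(1)$ is absolute. This is $o(1)$ for a large constant $\Lambda$.
\end{proof}

\section{Conclusion}

Polynomial approximation samples high-dimensional Gaussian mixture posteriors when the covariance is known, at every true parameter with bounded means and weights bounded below. When the covariance is unknown, no efficient method does so even on pure noise, unless the pure spherical $4$-spin glass can be optimized efficiently. The two cases differ in the degree of the random form that survives in the local model of the posterior.

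We have not optimized the exponents $5$ and $C_0$, and neither theorem covers sample sizes near $d$. Theorem~\ref{t:alg} also leaves open a growing number of components, and priors that allow very small weights. Finally, Lemmas~\ref{l:cover} and~\ref{l:center} make no reference to mixtures. Which other singular models have local forms of degree greater than two, and hence hard posteriors?

\appendix
\section{Moment calculations}\label{s:moments}

\begin{proof}[Proof of Lemma~\ref{l:moments}]
Write $Q_j(z)=z^\top A_jz+\ip{v_j}z+c_j$ with $A_j$ symmetric. Expand $q$ as a combination of $r^{O(m)}$ monomials in the $2m$ forms $z^\top A_jz$ and $\ip{v_j}z$. Put $A(s)=\sum_js_jA_j$ and $v(t)=\sum_jt_jv_j$. For $\xi\sim N(0,I_N)$, the Gaussian expectations of these monomials are the derivatives at $0$ of
\[
\E\,e^{\xi^\top A(s)\xi+\ip{v(t)}\xi}=\exp\Bigl(\sum_{l\ge1}\frac{\operatorname{Tr}(2A(s))^l}{2l}+\frac12\sum_{l\ge0}v(t)^\top(2A(s))^lv(t)\Bigr).
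\]
This power series in $2m$ variables can be computed to degree $r$ in time $N^{O(1)}r^{O(m)}$.

Each monomial $P$ is homogeneous in $z$, of some degree $l$. Its average over the ball is zero for odd $l$. For even $l$, polar coordinates show that the average is
\[
\rho^l\,\frac N{N+l}\cdot\frac{\E P(\xi)}{\E|\xi|^l},\qquad\E|\xi|^l=\prod_{i=0}^{l/2-1}(N+2i).
\]
This gives the integral.

To sample, draw the coordinates in order. Suppose $z_1,\dots,z_{i-1}$ are fixed. Let $\rho_i^2=\rho^2-\sum_{h<i}z_h^2$, and treat $z_i=t$ as a variable. The remaining coordinates $z'$ range over a ball of radius $(\rho_i^2-t^2)^{1/2}$. Each $Q_j$ has the form
\[
z'^\top A_j'z'+\ip{v_j'+tv_j''}{z'}+c_j(t),
\]
with $c_j$ of degree at most $2$. So $q$ is a polynomial in $t$ and in $3m$ forms in $z'$. By the same calculation, the conditional density of $t$ is $(\rho_i^2-t^2)^{(N-i)/2}$ times a polynomial, which is computable in time $N^{O(1)}r^{O(m)}$. Substituting $t=\rho_i\sin\phi$ gives its distribution function in closed form, and we invert that function at a uniform random point.
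\end{proof}

\end{document}
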